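# Sampling sequential spatial processes beyond local stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The birth and death Metropolis–Hastings sampler for a sequential spatial process is geometrically ergodic when inserting a point at any position raises the density by at most a bounded factor. We find its exact rate of convergence from the empty sequence in two situations where this condition fails. For hereditary densities that obey the bound at the last position only, the worst case total variation distance after $t$ steps is $\exp\{-(1+o(1))\sqrt{t\log t}\}$. For simple sequential inhibition with a random number of points, the distance is of order $t^{-1/d}$ and empirical frequencies have errors of order $t^{-1/(d+1)}$. Here the window is a regular semi-algebraic set in dimension $d\ge2$, such as a disc or rectangle, and the inhibition radius is at most a third of the inradius and avoids a discrete set. No birth and death sampler with bounded birth density improves on $t^{-1/d}$.

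## 1. From local stability to sequential inhibition

A sequential spatial process is a random finite sequence of points. Van Lieshout [12] introduced a Markov property for such processes, factorised their densities, and designed a sampler that inserts or deletes one point at a time. Our subject is how far the convergence theorem for this sampler can be extended.

### 1.1. Local stability

For unordered patterns, the standard sufficient condition for geometric ergodicity is a bounded conditional intensity [9]. Recent work on birth-and-death dynamics in large windows likewise assumes local stability or repulsion [2, 10]. The sequential version in [12, Section 4.2] requires the bound for insertion at *every* position.

Two classes of models in [12] are left uncovered. The first consists of the densities for which only *appending* a point has a bounded effect. It is noted there that this suffices to define a process but does not imply local stability. The second is that paper's first example, simple sequential inhibition [5].

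### 1.2. Slow convergence

A Metropolis–Hastings chain whose rejection probability has essential supremum one is not geometrically ergodic [17], and long runs of rejections can destroy the central limit theorem [16]. Quantitative lower bounds in terms of rejection probabilities are given in [3]. Upper bounds may be derived from return times [22] or from weak Poincaré inequalities [18, 1]. We use all of these ideas.

For the first class, we show in Theorem 1 that geometric ergodicity can fail, even for pairwise interactions. We also determine the worst possible rate, including the constant in the exponent. This constant comes from Poincaré inequalities in $L^p$ with $p$ large.

### 1.3. Sequential packing

Simple sequential inhibition has a bounded number of points, which under local stability would make the sampler uniformly ergodic. However, a point that arrives when only a small hole is left receives a large weight, and the sampler is then reluctant to delete anything. That holes of diameter $h$ should occur with probability of order $h$ is the heuristic of Pomeau [15] and Swendsen [21] for the adsorption kinetics observed by Feder [8]. The limit theorems of [14, 20] concern the jammed state in growing windows and do not provide this estimate, so we prove the fixed window version that we need in Section 4.

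Theorems 2 and 3 then give the exact orders for the sampler, under the conditions in the abstract. In the plane, the Monte Carlo error is of order $t^{-1/3}$ rather than $t^{-1/2}$. We know of no earlier rate for the sampler in either class.

## 2. Definitions and notation

Let $D\subset\mathbb R^d$ be a bounded window, scaled to have unit volume, and $M$ a mark space with a probability measure. Write $d\mathbf x$ and $|\cdot|$ for the product measure on $(D\times M)^n$. For a sequence $\mathbf x=(x_1,\dots,x_n)$, let $\mathbf x_{<i}$ and $\mathbf x_{\le i}$ be its initial segments and $\mathbf x_{-i}$ the result of deleting $x_i$.

A density $f$ in the sense of [12] defines the law $\Pi(d\mathbf x)=g(\mathbf x)\,d\mathbf x$, where $g=e^{-1}f/n!$ on sequences of length $n$. Put $H=\{f>0\}$, and let $H_n$ consist of its elements of length $n$. We always assume that $f$ is *hereditary*: subsequences of elements of $H$ lie in $H$. In particular $\Pi(\emptyset)>0$.

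With probability $1/2$, the sampler of [12] proposes to insert a point drawn from the reference measure at a uniformly chosen position. Otherwise it proposes to delete a uniformly chosen component, if there is one. A proposal to move from $\mathbf x$ to $\mathbf y$ is accepted with probability $\min\{1,g(\mathbf y)/g(\mathbf x)\}$. Denote the resulting chain on $H$ by $(Y_t)$ and its kernel by $P$, and set
$$\Delta(t)=\sup_A|P^t(\emptyset,A)-\Pi(A)|.$$

Norms and inner products of functions refer to $\Pi$. The chain is reversible, and its Dirichlet form $\mathcal E(F,G)=\langle F,G-PG\rangle$ equals
$$\sum_{n\ge1}\frac1{2n}\sum_{i=1}^n\int_{H_n}\min\{g(\mathbf x),g(\mathbf x_{-i})\}\,[F(\mathbf x)-F(\mathbf x_{-i})]\,[G(\mathbf x)-G(\mathbf x_{-i})]\,d\mathbf x.\tag{1}$$
Let $\tau$ and $\sigma$ be the first times $t\ge0$ and $t\ge1$, respectively, at which $Y_t=\emptyset$. By time reversal,
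$$\mathbb P_\Pi(\tau=t)=\Pi(\emptyset)\,\mathbb P_\emptyset(\sigma>t).\tag{2}$$
Positive constants $c,C$ may depend on the model and change from line to line.

**Definition 1.** The density $f$ is *end stable* if $f((\mathbf x,u))\le\beta f(\mathbf x)$ for some $\beta>0$ and all $\mathbf x,u$.

**Example 1 (Keys).** Let $n_k=\lceil e^{\sqrt k}\rceil$. The marks are the pairs $(k,i)$ with $k\ge1$ and $1\le i\le n_k$, and $(k,i)$ has probability $1/(k(k+1)n_k)$. Call $k$ the *family* of a point, and call the point a *key* if $i=n_k$. Consider the pairwise interaction density
$$f(\mathbf x)=f(\emptyset)\prod_i\Big[\varphi(x_i)\prod_{j<i}\varphi(x_i,x_j)\Big].$$
Here $\varphi(u)=n_k^{-3(n_k-1)}$ for a key of family $k$, and $\varphi(u)=1$ for other points. We set $\varphi(u,v)=0$ if $u$ and $v$ belong to different families, or have the same mark, or if $v$ is a key. In the remaining cases, $\varphi(u,v)=n_k^3$ if $u$ is a key of family $k$, and $\varphi(u,v)=1$ otherwise.

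This density is hereditary. A key has at most $n_k-1$ predecessors, so $f$ is end stable with $\beta=1$.

**Example 2 (Simple sequential inhibition).** There are no marks, and $d\ge2$. We assume that $D$ is compact, semi-algebraic, and *regular* in the sense that, for some $\kappa>0$,
$$|D\cap B(z,h)|\ge\kappa h^d,\qquad z\in D,\quad 0<h\le\operatorname{diam}D.\tag{3}$$
Balls, boxes and polygons qualify. Given $r>0$, let $H$ consist of the sequences in $D$ whose mutual distances exceed $r$. Their length is bounded by some $N$. Put $I(\emptyset)=1$ and
$$I(\mathbf x)=|\{z\in D:\operatorname{dist}(z,\mathbf x)>r\}|,\qquad w(\mathbf x)=\prod_{i=1}^n\frac1{I(\mathbf x_{<i})},\qquad\mathbf x\in H_n.$$
By (3) the denominators are positive. Note that $w\ge1$, and that integrating $w$ over the last point gives at most $w(\mathbf x_{<n})$.

An *inhibition law* is a law carried by $H$ with $cw\le g\le Cw$. This covers [12, Example 1] whenever every feasible number of points has positive probability and the preference density is bounded away from zero and infinity. It also covers the posteriors obtained from a likelihood that is bounded in the same way.

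## 3. Stability at the last position

In this section we determine what remains of geometric ergodicity under Definition 1.

**Theorem 1.** *For every hereditary, end stable density,*
$$\Delta(t)\le\exp\{-(1-o(1))\sqrt{t\log t}\}.$$
*For the density of Example 1, $\Delta(t)=\exp\{-(1+o(1))\sqrt{t\log t}\}$.*

*Proof.* We begin with a Poincaré inequality. Fix $p>4$ and $\eta>0$. Let $F\ge0$ be bounded and vanish outside $S_m=H_1\cup\dots\cup H_m$. Put
$$a_n=\int_{H_n}F^p\,d\Pi,\qquad b_n=\int_{H_n}|F(\mathbf x)-F(\mathbf x_{<n})|^p\,\Pi(d\mathbf x).$$
End stability says that $g(\mathbf x)\le\beta g(\mathbf x_{<n})/n$ on $H_n$. Choose $C_0$ such that $(y+z)^p\le(1+\eta)y^p+C_0z^p$ for $y,z\ge0$. Then $a_0=0$ and
$$a_n\le(1+\eta)b_n+\frac{C_0\beta}n\,a_{n-1}.$$
Iterating and summing, we obtain
$$\|F\|_p^p\le(1+\eta)\sum_{n=1}^m\gamma_nb_n,\qquad\gamma_n=\sum_{l\ge0}\frac{(C_0\beta)^l\,n!}{(n+l)!},$$
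where $\gamma_n\to1$.

All terms of (1) are non-negative when $G=F^{p-1}$, and $(y-z)(y^{p-1}-z^{p-1})\ge|y-z|^p$. The terms with $i=n$ therefore give $\mathcal E(F,F^{p-1})\ge\sum_nb_n/(2\max\{n,\beta\})$. Hence
$$\|F\|_p^p\le K_m\,\mathcal E(F,F^{p-1}),\qquad K_m=2(1+2\eta)m+C,\tag{4}$$
with $C$ independent of $m$.

Let $u_t(\mathbf x)=\mathbb P_{\mathbf x}(Y_0,\dots,Y_t\in S_m)$, and put $v_s=e^{-s}\sum_js^ju_j/j!$ for real $s\ge0$. Then
$$\frac d{ds}\|v_s\|_p^p=-p\,\mathcal E(v_s,v_s^{p-1}),$$
so $\|v_s\|_p\le e^{-s/K_m}$ by (4). Now $u_j$ decreases in $j$, and a Poisson variable with integer mean $t$ is at most $t$ with probability at least $1/2$. Thus $u_t\le2v_t$.

On the event $\{\tau>t\}$, the greatest length $m$ among $Y_0,\dots,Y_t$ is attained at some time $s$. Reversibility, Hölder's inequality and $\Pi(H_m)\le\beta^m/m!$ yield
$$\mathbb P_\Pi(\tau>t)\le\sum_{m\ge1}\sum_{s=0}^t\int_{H_m}u_su_{t-s}\,d\Pi\le4(t+1)\sum_{m\ge1}\Big(\frac{\beta^m}{m!}\Big)^{1-2/p}e^{-t/K_m},$$
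where $u$ is defined with the corresponding $m$. In the last sum, the terms with $m\le\sqrt t/\log t$ contribute $O(e^{-c\sqrt t\log t})$. For large $t$, each remaining term is at most
$$e^{-m}\exp\Big\{-\Big(\frac12-\frac2p\Big)m\log t-\frac t{2(1+3\eta)m}\Big\}\le e^{-m}\exp\Big\{-\sqrt{\frac{1-4/p}{1+3\eta}\,t\log t}\Big\}.$$
Since $p$ and $\eta$ are arbitrary, (2) shows that $\sum_t\psi(t)\,\mathbb P_\emptyset(\sigma>t)<\infty$ for $\psi(t)=e^{a\sqrt{t\log t}}$ and every $a\in(0,1)$.

We now use [22, Theorem 2.1]. For an irreducible aperiodic chain with an atom of positive mass, it states that this summability implies $\psi(t)\Delta(t)\to0$, provided $\psi$ eventually increases and $t^{-1}\log\psi(t)$ eventually decreases to zero. Our chain can reach $\emptyset$ from every state and can remain there, so the upper bound follows.

For the lower bound in Example 1, choose $k=k(t)$ with $n:=n_k\sim\sqrt{t/\log t}$. This is possible because $n_{k+1}/n_k\to1$. Let $A\subset H_n$ consist of the sequences containing all marks of family $k$. On $A$ we have $f=f(\emptyset)$, and the key comes last. As $k\le(\log n)^2$,
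$$\Pi(A)=\Pi(\emptyset)\,n^{-1}\,(k(k+1)n)^{-n}=e^{-(1+o(1))n\log n}.$$
From $\mathbf x\in A$, births are rejected, deletion of the key is accepted, and any other deletion is accepted with probability $n^{-2}$. So the probability of leaving $\mathbf x$ is $\omega=(1+(n-1)n^{-2})/(2n)$.

Under $\mathbb P_{\mathbf x}$, the time $\tau$ is a geometric variable with parameter $\omega$ plus an independent remainder. Conditioning on the remainder gives
$$\mathbb P_{\mathbf x}(\tau=t-j)\le\omega(1-\omega)^{-j-1}\,\mathbb P_{\mathbf x}(\tau>t),\qquad0\le j\le t.$$
Decomposing at $\tau$, we find
$$\Pi(\emptyset)-P^t(\mathbf x,\{\emptyset\})\ge\mathbb P_{\mathbf x}(\tau>t)\Big[\Pi(\emptyset)-\omega\sum_{j=0}^t(1-\omega)^{-j-1}\Delta(j)\Big].$$
For large $t$ and $3\le j\le t$,
$$-j\log(1-\omega)\le0.6\,j\sqrt{(\log t)/t}\le0.6\sqrt{j\log j}.$$
By the upper bound already proved, the sum stays bounded. Hence the bracket eventually exceeds $\Pi(\emptyset)/2$. Integrating over $A$ and using reversibility,
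$$\Delta(t)\ge\Pi(A)-P^t(\emptyset,A)\ge\tfrac12\Pi(A)(1-\omega)^t.$$
Both $n\log n$ and $\omega t$ are asymptotic to $\frac12\sqrt{t\log t}$, which completes the proof. □

## 4. Small holes

Example 1 was designed to be slow. We now turn to Example 2, where geometry alone creates much worse traps. For a non-empty compact set $K\subset\mathbb R^d$, define the covering radius
$$R_K(\mathbf y)=\max_{z\in K}\operatorname{dist}(z,\mathbf y),\qquad\mathbf y\in(\mathbb R^d)^j,$$
and write $R=R_D$.

**Lemma 1.** *For almost every $\mathbf y$ with $R_K(\mathbf y)>0$, the maximiser is unique. For each $r>0$, the set $\{R_K=r\}$ is null.*

*Proof.* The function $R_K$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability with $\rho=R_K(\mathbf y)>0$, let $z$ be any maximiser. Call $i$ active if $\|y_i-z\|=\rho$, and put $e_i=(y_i-z)/\rho$. Since $R_K\ge\operatorname{dist}(z,\cdot)$, with equality at $\mathbf y$,
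$$\sum_i\nabla_iR_K\cdot v_i\ge\min_{i\text{ active}}e_i\cdot v_i\qquad\text{for all }(v_i).$$
By the separating hyperplane theorem, $\nabla_iR_K=\alpha_ie_i$ for a probability vector $(\alpha_i)$ carried by the active indices. So some $\nabla_iR_K$ is non-zero, and $z=y_i-\rho\nabla_iR_K/\|\nabla_iR_K\|$ is determined by $\mathbf y$. The second claim follows because the gradient of a Lipschitz function vanishes almost everywhere on each level set. □

### 4.1. Construction of traps

**Proposition 1.** *Let $\Pi$ be an inhibition law, and suppose that $D$ contains a ball of radius $3r$. There are an integer $k$ and, for all small $h>0$, sets $A_h\subset H_{k+1}$ such that*

1. *$|A_h|\asymp h^{d+1}$, and $g\asymp h^{-d}$ on $A_h$;*
2. *$g\asymp1$ at every proper subsequence of an element of $A_h$;*
3. *no element of $A_h$ is a proper subsequence of an element of $H$.*

*Proof.* Centre the ball at $0$. We first construct a packing whose open $r$-balls cover all of $D$ except $0$.

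Consider the families $V$ of unit vectors with mutual distances greater than one that have the largest possible size. They form an open subset of a product of spheres. We may therefore choose $V$ in general position: any $d$ of its vectors are linearly independent, and the hyperplane through them is not at distance $1/2$ from $0$.

By maximality, every unit vector has inner product at least $1/2$ with some $v\in V$. So the convex hull of $V$ contains $B(0,1/2)$, and by general position it contains $B(0,a)$ for some $a>1/2$. It follows that
$$\operatorname{dist}(z,rV)^2\le\|z\|^2-2ar\|z\|+r^2<r^2\qquad\text{for }0<\|z\|<2ar.$$
By Carathéodory's theorem and linear independence, some $d+1$ vectors of $V$ span a simplex with $0$ in its interior.

The set $K=\{z\in D\setminus\{0\}:\operatorname{dist}(z,rV)\ge r\}$ is compact and non-empty, and lies in $\{\|z\|\ge2ar\}$. Its subset $K'$, where the inequality is strict, is dense in it. Indeed, a point where equality holds has norm at most $2r$, and enters $K'$ when moved slightly away from the origin.

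The longest sequences $\mathbf y$ in $K'$ with mutual distances greater than $r$ form a relatively open subset of a power of $D$, which has positive measure by (3). They all satisfy $R_K(\mathbf y)\le r$, so by Lemma 1 one of them satisfies $R_K(\mathbf y)<r$. Then $(rV,\mathbf y)\in H$, and its open $r$-balls cover $D\setminus\{0\}$.

List the $d+1$ simplex points first. Their balls alone cover a punctured neighbourhood of $0$. By compactness, we can move the other points of $rV$ slightly outwards and retain both the covering and the separation. We obtain $\mathbf x^*\in H_k$ such that $\|x_j^*\|=r$ for $j\le d+1$, $\|x_j^*\|>r$ for $j>d+1$, and $\operatorname{dist}(z,\mathbf x^*)<r$ on $D\setminus\{0\}$.

Next we open the hole. For $\mathbf x$ near $\mathbf x^*$, let $o$ and $\rho$ be the circumcentre and circumradius of its first $d+1$ points. There are $b>0$ and a small product neighbourhood $U$ of $\mathbf x^*$ in $D^k$ on which

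- all mutual distances, and all $\|x_j-o\|$ with $j>d+1$, exceed $r+b$;
- for each vector $e$, some $j\le d+1$ satisfies $e\cdot(x_j-o)\ge b\|e\|$;
- the free set $\Gamma(\mathbf x)=\{z\in D:\operatorname{dist}(z,\mathbf x)>r\}$ lies in $B(o,b)$.

If $o+e\in\Gamma(\mathbf x)$, the last two properties give $r^2<\|e\|^2-2b\|e\|+\rho^2\le\rho^2-b\|e\|$. Consequently, for small $h$ and $h<\rho-r<2h$,
$$B(o,h)\subset\Gamma(\mathbf x)\subset B(o,Ch).\tag{5}$$
Define
$$A_h=\{(\mathbf x,u):\mathbf x\in U,\ h<\rho-r<2h,\ u\in\Gamma(\mathbf x)\}.$$
The function $\rho$ is smooth, and its gradient is non-zero because it is homogeneous of degree one. It depends only on points interior to $D$ and equals $r$ at $\mathbf x^*$. So the admissible $\mathbf x$ have measure of order $h$, and $|A_h|\asymp h^{d+1}$ by (5).

Every proper subsequence of $\mathbf x$ leaves free volume at least $\kappa b^d$ near a missing point. Together with (5), this gives the estimates for $w$, and hence for $g$. Finally, $\Gamma(\mathbf x)$ has diameter less than $r$, so no room remains once $u$ is added. □

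### 4.2. Rarity of small holes

The converse estimate is more delicate, because $w$ is unbounded and several small holes may be filled in succession. We construct one integrable majorant that serves for all radii at once, and then differentiate in the radius.

We use the Tarski–Seidenberg theorem and its standard consequences. We also need that the volume of the members of a semi-algebraic family, where finite, is a polynomial in globally subanalytic functions of the parameter and their logarithms [4]. Such a function is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7]. If the parameter is a real number, the volume is therefore differentiable outside a finite set [6].

**Proposition 2.** *For a window as in Example 2, there is a set $\mathcal X\subset(0,\infty)$, with finitely many elements in each interval $[r_0,\infty)$, $r_0>0$, such that for $r\notin\mathcal X$*
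$$\sum_{k\ge1}\int_{H_k}w(\mathbf x)\,\mathbf 1\{0<I(\mathbf x)<\epsilon\}\,d\mathbf x\le C\epsilon^{1/d},\qquad0<\epsilon\le1.$$

*Proof.* Fix $r_0>0$. Only finitely many $k$ occur for $r\ge r_0$, so we may also fix $k$. For $\mathbf x\in D^k$, let $s(\mathbf x)$ be the minimum of $R(\mathbf x)$ and all mutual distances. Put $J_0=1$ and
$$J_i(\mathbf x)=|\{z\in D:\operatorname{dist}(z,\mathbf x_{\le i})\ge s(\mathbf x)\}|,\qquad W=\mathbf 1\{s\ge r_0\}\prod_{i=0}^{k-1}J_i^{-1}.$$
These functions do not depend on $r$. If $r\ge r_0$, $\mathbf x\in H_k$ and $0<I(\mathbf x)<\epsilon$, then $s(\mathbf x)>r$. Using (3) at a maximiser of $\operatorname{dist}(\cdot,\mathbf x)$, we get
$$w(\mathbf x)\le W(\mathbf x),\qquad r<R(\mathbf x)\le r+(\epsilon/\kappa)^{1/d}.\tag{6}$$

*Step 1: two distant, nearly deepest holes are rare.* For $1\le j<k$, let $Z^j_h$ be the set of $\mathbf y\in D^j$ for which there are $z,z'\in D$ with $\|z-z'\|\ge r_0$, both at distance at least $R(\mathbf y)-h$ from $\mathbf y$. These compact sets form a semi-algebraic family that decreases to $Z_0^j$ as $h\downarrow0$.

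By Lemma 1, $Z^j_0$ is null, so some non-constant polynomial $\chi$ vanishes on it. The maximum of $|\chi|$ on $Z_h^j$, taken as zero if that set is empty, is semi-algebraic in $h$ and tends to zero. It is therefore bounded by a constant times a positive power of $h$. The volume of $\{|\chi|\le y\}$ in a bounded set is at most $Cy^{1/\deg\chi}$. Thus, for some $\delta\in(0,1]$,
$$|Z^j_h|\le Ch^\delta,\qquad h>0,\quad1\le j<k.\tag{7}$$

*Step 2: $W^q$ is integrable for some $q>1$.* For $1\le i<k$ we have $J_i\ge G_i$, where
$$G_i=|\{z\in D:\operatorname{dist}(z,\mathbf x_{\le i})\ge\operatorname{dist}(x_{i+1},\mathbf x_{\le i})\}|.$$
For fixed $\mathbf x_{\le i}$, the set of $x_{i+1}$ with $G_i\le y$ has volume at most $y$. Hence all $J_i$ are positive almost everywhere, and
$$\int_D\frac{dx_{i+1}}{\max\{G_i,y\}}\le1+\log\frac1y,\qquad0<y\le1.\tag{8}$$

Let $E_m=\{s\ge r_0,\ 2^{-m-1}<J_{k-1}\le2^{-m}\}$ for $m\ge0$. Since $J_i$ decreases in $i$, we have $W\le2^{k(m+1)}$ on $E_m$. For $m\ge1$, set
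$$\theta=\frac\delta{2dk},\qquad\epsilon_j=2^{-m\theta^{k-1-j}},\quad0\le j<k.$$
Split $E_m$ according to the first $j$ with $J_j\le\epsilon_j$. Then $1\le j<k$, and $J_i>\epsilon_{j-1}=\epsilon_j^\theta$ for $i<j$.

We have $R(\mathbf x_{\le j})\ge s(\mathbf x)$, and (3) gives $\kappa(R(\mathbf x_{\le j})-s(\mathbf x))^d\le J_j\le\epsilon_j$. Let $z$ maximise $\operatorname{dist}(\cdot,\mathbf x)$ over $D$. Both $z$ and $x_k$ are at distance at least $s(\mathbf x)$ from $\mathbf x_{\le j}$, and $\|z-x_k\|\ge R(\mathbf x)\ge r_0$. So $\mathbf x_{\le j}\in Z_h^j$ with $h=(\epsilon_j/\kappa)^{1/d}$. On this part of $E_m$, therefore,
$$W\le\epsilon_j^{-k\theta}\,\mathbf 1\{\mathbf x_{\le j}\in Z^j_h\}\prod_{i=j}^{k-1}\frac1{\max\{G_i,2^{-m-1}\}}.$$
Integrate over $x_k,\dots,x_{j+1}$ by (8), and then over $\mathbf x_{\le j}$ by (7). The result is at most $C(m+2)^k\epsilon_j^{\delta/(2d)}$. Summing over $j$,
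$$\int_{E_m}W\,d\mathbf x\le C(m+2)^k2^{-\gamma m},\qquad\gamma=\frac{\theta^k\delta}{2d}.$$
Hence $W^q$ is integrable if $0<k(q-1)<\gamma$. Fix such a $q$.

*Step 3: a semi-algebraic majorant.* Let $\phi(\xi,z)\ge0$ be bounded and semi-algebraic, with $z$ in a fixed bounded interval. Define the semi-algebraic function
$$\phi^*(\xi)=\sup\{y\ell:\phi(\xi,\cdot)\ge y\text{ on some interval of length }\ell\}.$$
Clearly $\phi^*\le\int\phi\,dz$. The sets $\{z:\phi(\xi,z)\ge y\}$ have a uniformly bounded number of components, so their length is at most $C\min\{1,\phi^*/y\}$. Integration over $y$ gives $\int\phi^{1/q}dz\le C(\phi^*)^{1/q}$.

Apply this operation to the indicator of the set defining $J_i$, once for each of the $d$ coordinates of $z$. We obtain a semi-algebraic $\tilde J_i$ with $\tilde J_i\le J_i\le C\tilde J_i^{1/q}$. Define $\tilde W$ by replacing $J_i$ with $\tilde J_i$ in $W$, and as zero on the null set where a denominator vanishes. Then $\tilde W$ is semi-algebraic, and $W\le\tilde W\le CW^q$ almost everywhere.

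The bounded function $\Phi(r)=\int\tilde W\,\mathbf 1\{R\le r\}\,d\mathbf x$ is the volume of the semi-algebraic set $\{(\mathbf x,y):0<y<\tilde W(\mathbf x),\ R(\mathbf x)\le r\}$. So it is differentiable at all but finitely many $r$. At a point of differentiability, $\Phi(r+h)-\Phi(r)\le Ch$ for all $h>0$, and (6) completes the proof. □

## 5. Dynamics for simple sequential inhibition

### 5.1. Convergence in total variation

Call a Markov kernel $Q$ on $H$ a *bounded birth and death sampler* for $\Pi$ if it has the following properties:

- it leaves $\Pi$ invariant;
- each step either passes to a subsequence, possibly the current sequence itself, or inserts one point;
- for some constant $B$, the probability of inserting a point in a Borel set $E\subset D$ is always at most $B|E|$.

Reversibility is not required, and the proposals may depend on the state. The kernel $P$ is an example.

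**Theorem 2.** *Let $\Pi$ be an inhibition law as in Example 2.*

*(a) If $D$ contains a ball of radius $3r$, then every bounded birth and death sampler satisfies $\sup_A|Q^t(\emptyset,A)-\Pi(A)|\ge ct^{-1/d}$ for all $t\ge1$, with $c$ depending on $\Pi$ and $B$.*

*(b) If $r\notin\mathcal X$, then $\Delta(t)\le Ct^{-1/d}$ for all $t\ge1$.*

*Under both conditions, $\Delta(t)\asymp t^{-1/d}$.*

*Proof.* (a) By Proposition 1, $\Pi(A_h)\ge ch$, and $A_h$ can be entered only by a birth. The stationary flow into it is therefore at most
$$B\sum_{i=1}^{k+1}\int_{A_h}g(\mathbf x_{-i})\,d\mathbf x\le Ch^{d+1}.$$
Invariance implies $Q^s(\emptyset,\cdot)\le\Pi(\cdot)/\Pi(\emptyset)$ for all $s$. Summing over the time of entry,
$$\Pi(A_h)-Q^t(\emptyset,A_h)\ge ch-Cth^{d+1}.$$
Take $h$ to be a small multiple of $t^{-1/d}$.

(b) Let $|F|\le1$, $F(\emptyset)=0$ and $0<\epsilon\le1$. By Proposition 2, after integrating out the last point, the sequences $\mathbf x\in H_n$ with $I(\mathbf x_{<n})<\epsilon$ have total mass at most $C\epsilon^{1/d}$. For all other sequences,
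$$F(\mathbf x)^2\le N\sum_{i=1}^n[F(\mathbf x_{\le i})-F(\mathbf x_{<i})]^2\,\mathbf 1\{I(\mathbf x_{<i})\ge\epsilon\}.$$
Multiply by $g(\mathbf x)\le Cw(\mathbf x)$, and in the $i$th term integrate out $x_n,\dots,x_{i+1}$. Where the indicator is one, the remaining weight is at most
$$Cw(\mathbf x_{\le i})\le C\epsilon^{-1}w(\mathbf x_{<i})\le C\epsilon^{-1}\min\{g(\mathbf x_{\le i}),g(\mathbf x_{<i})\}.$$
By (1), this proves the weak Poincaré inequality $\|F\|_2^2\le C\epsilon^{-1}\mathcal E(F,F)+C\epsilon^{1/d}$. Choosing $\epsilon$ to be a small multiple of $\|F\|_2^{2d}$, we obtain
$$\mathcal E(F,F)\ge c\|F\|_2^{2(d+1)}.\tag{9}$$

The passage from (9) to decay in $L^2$ follows [18, 1]. The holding probabilities of $P$ are bounded below by some $c_0>0$, because births within distance $r$ of $x_1$ are rejected and nothing can be deleted from $\emptyset$. So the spectrum of $P$ lies in $[2c_0-1,1]$, and $\|G\|_2^2-\|PG\|_2^2\ge2c_0\,\mathcal E(G,G)$ for every $G\in L^2(\Pi)$.

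Let $G_A=\mathbf 1_A-\Pi(A)$ and $a_t=\|P^tG_A\|_2^2$. Apply (9) to $F=P^tG_A-P^tG_A(\emptyset)$, which satisfies $|F|\le1$ and $\|F\|_2^2\ge a_t$. This gives $a_{t+1}\le a_t-ca_t^{d+1}$. Hence $a_{t+1}^{-d}\ge a_t^{-d}+cd$, and $a_t\le Ct^{-1/d}$ uniformly in $A$.

Finally, with $s=\lfloor t/2\rfloor$, reversibility gives
$$\Pi(\emptyset)\,[P^t(\emptyset,A)-\Pi(A)]=\langle P^sG_{\{\emptyset\}},P^{t-s}G_A\rangle.$$
Each factor has norm $O(t^{-1/(2d)})$, and the Cauchy–Schwarz inequality proves (b). □

### 5.2. Monte Carlo error

The traps affect the estimation of every non-trivial probability, even when the event has nothing to do with jamming.

**Theorem 3.** *Let $\Pi$ be an inhibition law as in Example 2. Suppose that $D$ contains a ball of radius $3r$ and that $r\notin\mathcal X$. For every event $E$ with $0<\Pi(E)<1$ and every $\eta>0$, there is an $L<\infty$ such that, for all large $t$,*
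$$\mathbb P_\emptyset\Big(L^{-1}t^{-1/(d+1)}\le\Big|\frac1t\sum_{s=0}^{t-1}\mathbf 1_E(Y_s)-\Pi(E)\Big|\le L\,t^{-1/(d+1)}\Big)\ge1-\eta.$$
*In particular, the central limit theorem with normalisation $\sqrt t$ fails for every such event.*

*Proof.* Put $\alpha=1+1/d\in(1,2)$. Let $\xi_1,\xi_2,\dots$ be the sums of $\mathbf 1_E-\Pi(E)$ over the successive excursions from $\emptyset$, and let $\Sigma_n=\xi_1+\dots+\xi_n$. The $\xi_i$ are independent and identically distributed, with $|\xi_1|\le\sigma$. By Kac's formula, $\mathbb E\xi_1=0$ and $\mathbb E_\emptyset\sigma=1/\Pi(\emptyset)$.

First we bound $\Sigma_n$ from above. Let $u_t(\mathbf x)=\mathbb P_{\mathbf x}(\tau>t)$ and $b_t=\mathbb P_\Pi(\tau>t)$. By reversibility, $\|u_t\|_2^2=b_{2t}$ and $\mathcal E(u_t,u_t)=b_{2t}-b_{2t+1}$. So (9) gives $b_{2t+2}\le b_{2t}-cb_{2t}^{d+1}$, whence $b_t\le Ct^{-1/d}$. By (2) and monotonicity, $\Pi(\emptyset)\,t\,\mathbb P_\emptyset(\sigma>2t)\le b_t$. Thus $\mathbb P_\emptyset(\sigma>y)\le Cy^{-\alpha}$.

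It follows that $\xi_1\mathbf 1\{|\xi_1|\le y\}$ has mean $O(y^{1-\alpha})$ and second moment $O(y^{2-\alpha})$. Truncation at $y$ and Kolmogorov's maximal inequality give
$$\mathbb P\Big(\max_{l\le n}|\Sigma_l|>y\Big)\le Cny^{-\alpha},\qquad y\ge1.\tag{10}$$

Secondly we bound $|\Sigma_n|$ from below. Write $\mathcal Q(\xi,y)=\sup_z\mathbb P(z\le\xi\le z+y)$. For $y\ge1$, let $h=\varepsilon y^{-1/d}$, with $\varepsilon$ a small constant. By Proposition 1, with probability at least $c|A_h|\ge ch^{d+1}$ the first $k+1$ steps append, in order, the components of an element of $A_h$.

Given these steps, the time $T$ for which the chain stays at that element is geometric, with parameter at most $Ch^d$. It is independent of the rest of the excursion. Its contribution to $\xi_1$ is $aT$, where $|a|\ge\min\{\Pi(E),1-\Pi(E)\}$. So the conditional probability that $\xi_1$ lies in any given interval of length $y$ is at most $Ch^d(y/|a|+1)$, which is below $1/2$ for small $\varepsilon$. Hence
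$$1-\mathcal Q(\xi_1,y)\ge cy^{-\alpha}.$$
The Kolmogorov–Rogozin inequality [19] states that $\mathcal Q(\Sigma_n,y)\le C[n(1-\mathcal Q(\xi_1,y))]^{-1/2}$. Therefore, for fixed $\zeta>0$ and large $n$,
$$\mathbb P(|\Sigma_n|\le\zeta n^{1/\alpha})\le C\zeta^{\alpha/2}.\tag{11}$$

It remains to pass from excursions to time. Let $N_t$ be the number of excursions completed by time $t$, so that $N_t/t\to\Pi(\emptyset)$ almost surely. The time elapsed since the last visit to $\emptyset$ equals $l$ with probability at most $\mathbb P_\emptyset(\sigma>l)$, and is therefore tight.

Put $n=\lfloor t\,\Pi(\emptyset)\rfloor$. Applying (10) to the summands on either side of $n$ shows that $t^{-1/\alpha}(\Sigma_{N_t}-\Sigma_n)\to0$ in probability. Consequently
$$\sum_{s=0}^{t-1}[\mathbf 1_E(Y_s)-\Pi(E)]=\Sigma_n+o_{\mathbb P}(t^{1/\alpha}).$$
Since $1/\alpha-1=-1/(d+1)$, the theorem follows from (10) and (11). □

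### 5.3. Scope of the bounds

The bound on the birth density in Theorem 2(a) cannot be dropped. Suppose one proposes, with probability $1/2$ each, to delete the last point or to append a point drawn uniformly from the free set, doing nothing when the move is impossible. The Metropolis–Hastings ratio is then a ratio of values of $g/w$, so it is bounded below. The chain is at $\emptyset$ after $N$ steps with uniformly positive probability, and is therefore uniformly ergodic [13]. The price is that the free set must be located at each step, as in the rejection-free simulation of adsorption [11].

Our constants depend on the window and the radius, and samplers that relocate points are not covered by Theorem 2(a). We do not know whether $\mathcal X$ can always be taken empty. The lower bound in Theorem 2(a), and with it the failure of geometric ergodicity, has no exceptional radii.
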